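\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\name}{\mathsf{name}}
\newcommand{\eps}{\epsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{The Cost of Locating an Error from a Few Syndrome Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bitmasked expander codes of block length $N$ have a local decoding property: for every pattern of about $K$ errors, a random batch of $O(\log N)$ syndrome symbols is likely to reveal one of the errors. Their parity-check matrices have $\Theta(\log^2 N)$ ones per column, against $\Theta(\log N)$ for expander codes. In this work, we ask whether locality forces this increase. Consider a decoder that reads the syndrome in a fixed number $r$ of rounds of $q$ probes each and tolerates a few erased symbols. We show that the least average column weight of a $0$-$1$ matrix admitting such a decoder is
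\[
\Theta\Big(\big(\log (N/K)/\log q\big)^{1+1/r}\Big)
\]
over every field. Hence the bitmask is optimal for one round of polylogarithmically many probes up to a factor $O((\log\log N)^2)$, and every further round lowers the exponent. If the number of errors may be anything from $1$ to $K$, the answer for one round becomes $\Theta(\log^2N\cdot\log K/\log^3 q)$, and weight $\Omega(\log N\cdot\log K/\log^2q)$ is needed even for $q$ fully adaptive probes and no erasures.
\end{abstract}

\section{Introduction}

In syndrome decoding, and in the equivalent problem of exact for-all sparse recovery, one fixed matrix $H$ with $N$ columns must allow every $K$-sparse vector $e$ to be recovered from $He$. The number of rows of $H$ bounds the redundancy of the code. The number of nonzero entries per column is the cost of updating the syndrome when one symbol changes, and it governs the time needed to compute the syndrome. Expander codes~\cite{SS96} achieve $O(K\log N)$ rows and column weight $O(\log N)$.

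A standard way to make decoding fast is \emph{bitmasking}: every check is accompanied by $\log N$ further checks, which spell out the position of an error that is alone in it. Cheraghchi and Ribeiro~\cite{CR19} studied the resulting codes and decoded them in time $O(K\log K\cdot\log N)$, over any field and with a $0$-$1$ matrix. As they note, the mask multiplies the redundancy by $\log N$. It does the same to the column weight.

Their randomized decoder shows that something other than speed is gained in return. To find errors, it uses the masks in only one layer of the expander, and it treats the right vertices of that layer separately. Consequently, if there are $\Theta(K)$ errors, one of them can be found from just $O(\log N)$ syndrome symbols, all chosen in advance. The matrix is fixed, the errors are adversarial, and the only randomness is in the choice of what to read. This leads to the following question.
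\begin{quote}
\emph{How dense must a parity-check matrix be if an error can be located from a few symbols of the syndrome? In particular, is the second logarithm of the bitmask necessary?}
\end{quote}
We show that it is essentially necessary when the symbols are read in one batch, and we determine how much is saved by each further round of reading.

\subsection{Related Work}

Bitmasking in for-all sparse recovery goes back to~\cite{CM06}, and it was combined with expanders in~\cite{BGIKS08,CI17,CR19}. Several later schemes avoid its overhead in the number of rows. Porat and Strauss~\cite{PS12} hash in two stages. Gilbert, Li, Porat, and Strauss~\cite{GLPS17} spread an encoding of each index over many hash tables and link the pieces, as do Larsen, Nelson, Nguyen, and Thorup~\cite{LNNT16} in the for-each setting. In group testing, Cheraghchi and Nakos~\cite{CN20} recover an index one bit at a time. These works measure the total decoding time and put no limit on what is read to find a single index.

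An $\ell_0$-sampler is a linear sketch from which an element of the support of a vector can be found. Its optimal size is known~\cite{JST11,KNPWWY17}. There the matrix is random and the whole sketch is read. Lower bounds on column weight or update time have been proved for restricted isometries~\cite{NN13} and for non-adaptive streaming algorithms~\cite{LNN15}, under a limit on the size of the sketch. We put no limit on the number of rows. Ramamoorthy and Rao~\cite{RR18} used sunflowers to prove bounds of order $\log N/\log\log N$ for non-adaptive data structures that maintain a set. Locally decodable source coding~\cite{MHMP15} also limits the probes to a compressed string, but asks for the value of a prescribed coordinate. We are not aware of an earlier lower bound for the problem studied here.

\subsection{Contributions and Techniques}

An \emph{$(r,q)$-locator} reads the syndrome in $r$ rounds of at most $q$ probes and outputs an error position with probability at least $1/2$, even if $\|e\|_0/q$ symbols have been erased (see Definition~\ref{def:locator}). Throughout, we write
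\[
\ell=\frac{\log(N/K)}{\log q},\qquad L=\frac{\log N}{\log q},\qquad \kappa=\frac{\log K}{\log q}.
\]
Our results are collected in Table~\ref{table}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Number of errors & Rounds & Lower bound & Upper bound\\ \hline
\cite{BGIKS08,CR19} (see Section~\ref{sec:bitmask}) & $K/2$ to $K$ & $1$ & & $\log^2N$\\ \hline
Theorems~\ref{thm:upper} and~\ref{thm:lower} & $K/2$ to $K$ & $r$ & $\ell^{1+1/r}$ & $\ell^{1+1/r}$\\ \hline
Theorems~\ref{thm:upperall} and~\ref{thm:cubic} & $1$ to $K$ & $1$ & $\kappa L^2$ & $\kappa L^2$\\ \hline
Theorems~\ref{thm:upperall} and~\ref{thm:adaptive} & $1$ to $K$ & $r$ & $\kappa L$ & $\kappa L^{1+1/r}$\\ \hline
\end{tabular}
\caption{Column weight of a $0$-$1$ matrix with an $(r,q)$-locator, up to factors depending only on $r$. All entries hold over every field when $q\geq\log^3N$ and $q^{40}\leq K\leq N/q$. The lower bounds apply to the average column weight and the upper bounds to the maximum.}
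\label{table}
\end{table}

For example, let $K=\sqrt N$ and let $q$ be polylogarithmic. The optimal column weight is of order $(\log N/\log\log N)^2$ for one round and $(\log N/\log\log N)^{3/2}$ for two. It is of order $(\log N/\log\log N)^3$ for one round when the number of errors is unknown.

There are also consequences for the number of rows. Among matrices whose checks have $O(N/K)$ ones, as those of~\cite{CR19} do, one round needs $\Omega(K\ell^2)$ rows even if nothing is erased (Corollary~\ref{coro:rows}). On the other hand, $r$ rounds of $O(\log N)$ probes are possible with $O(K\log^{1+1/r}N)$ rows (Corollary~\ref{coro:logprobes}).

The lower bounds are our main contribution. For any fixed distribution of errors, one well-placed bitmask may be enough to locate an error, so the hard distribution has to depend on the matrix. We choose a small set $\cZ$ of rows to erase, and we weight each column exponentially in the number of its ones that lie in $\cZ$. If $\cZ$ maximizes a suitable potential, then under these weights no set of $q$ other rows is likely to contain many ones of a column. For column weight $\Delta$, it follows that each round multiplies the number of bits known about an error by at most $1+O(\Delta/\ell)$. The extremal choice of $\cZ$ is in the spirit of the spreadness arguments used for sunflowers~\cite{ALWZ21}.

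The matching construction uses known ingredients: composition of lossless expanders~\cite{TUZ07}, and multi-stage hashing with an encoded index spread over the repetitions~\cite{PS12,GLPS17}. We arrange them in a tree of height $r$, which the decoder climbs at one level per round.

\begin{remark}
The lower bounds do not restrict decoders that read the whole syndrome. Theorems~\ref{thm:lower} and~\ref{thm:cubic} use the erasures, and we do not know whether they hold for all matrices without them. We also leave open the exact exponent in the last row of Table~\ref{table} for $r\geq2$.
\end{remark}

\subsection{Organization}

Section~\ref{sec:prelims} defines locators and records two elementary lemmas. Section~\ref{sec:bitmask} explains why bitmasked expander codes have a one-round locator. We give our construction in Section~\ref{sec:code} and prove the lower bounds in Section~\ref{sec:lower}.

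\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

We write $[N]=\{0,\dots,N-1\}$, and $\log$ has base $2$. The support of a vector $e$ is $\supp(e)$, and its size is $\|e\|_0$. The $u$-th column of a matrix $H$ is $H_{\cdot u}$, and $\Gamma(u)$ is the set of rows in which it is nonzero. The \emph{weight} of that column is $|\Gamma(u)|$. The field $\F$ is arbitrary.

The number of rounds $r$ is fixed, hidden constants may depend on it, and $N$ is sufficiently large in terms of it. Unless stated otherwise, $q$ is an integer with $q\geq\log^3N$.

\subsection{Locators}

\begin{defn}[Locator]\label{def:locator}
Let $H$ be an $R\times N$ matrix over $\F$. Consider a randomized algorithm with access to a string in $(\F\cup\{\bot\})^R$. In each of $r$ rounds it reads at most $q$ positions, chosen from its coins and the earlier answers, and then it outputs an index. It is an \emph{$(r,q)$-locator for weights in $[K_1,K_2]$} if the following holds. Whenever $K_1\leq\|e\|_0\leq K_2$ and the string is $He$ with at most $\|e\|_0/q$ entries replaced by $\bot$, the output lies in $\supp(e)$ with probability at least $1/2$.
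\end{defn}

The computation of a locator is unrestricted, and increasing $q$ only weakens the definition. As with locally decodable codes~\cite{KT00}, tolerance to erasures follows from smoothness. Indeed, suppose that an algorithm succeeds with probability $2/3$ on unerased syndromes and reads each position with probability at most $q/(6\|e\|_0)$. Then it meets an erasure with probability at most $1/6$, so it is a locator.

\subsection{Two Elementary Lemmas}

Given a function $C$ on a set $\cS$, we say that $u\in\cS$ is \emph{isolated by $C$} if no other element of $\cS$ has the same image. The first lemma is the usual unique-neighbor bound.

\begin{lem}\label{lem:isolated}
Suppose that $\sum_{i\in[D]}|C_i(\cS)|\geq(1-\delta)D|\cS|$. Then there are at most $2\delta D|\cS|$ pairs $(u,i)\in\cS\times[D]$ such that $u$ is not isolated by $C_i$.
\end{lem}
\begin{proof}
If $C_i$ leaves $t$ elements non-isolated, then $|C_i(\cS)|\leq|\cS|-t/2$. Sum over $i$.
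\end{proof}

\begin{lem}\label{lem:firsthit}
Let $\cA\subseteq[M]$ and $1\leq\sigma\leq M$ with $|\cA|\leq\sigma$. Draw $m$ independent uniform samples from $[M]$, and put $\phi=1-(1-\sigma/M)^m$. Then some sample lies in $\cA$ with probability at most $\phi$. Moreover, each $z\in\cA$ is the first sample that lies in $\cA$ with probability at least $\phi/\sigma$.
\end{lem}
\begin{proof}
The first claim is immediate. The second probability is
\[
\frac1M\sum_{h<m}(1-|\cA|/M)^h\geq\frac1M\sum_{h<m}(1-\sigma/M)^h=\phi/\sigma.\qedhere
\]
\end{proof}

\section{Bitmasked Matrices and Local Decoding}\label{sec:bitmask}

We recall the matrix of~\cite{BGIKS08,CR19}. Fix $\eps<1/10$ and take functions $C_i\colon[N]\to[M]$ for $i\in[D]$, where $M=\Theta(K)$ and $D=\Theta(\log N)$, such that $\sum_i|C_i(\cS)|\geq(1-\eps)D|\cS|$ whenever $|\cS|\leq K$. Random functions have this property with high probability. Each \emph{cell} $(i,z)\in[D]\times[M]$ has $1+\log N$ rows. In these rows, column $u$ holds a $1$ followed by the binary expansion of $u$ if $C_i(u)=z$, and zeros otherwise. There are $\Theta(K\log^2N)$ rows, and the average column weight is $\Theta(\log^2N)$.

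To locate an error, pick a random layer $i$ and read $\lceil8M/K\rceil$ random cells in it. Take the first one whose top entry is a nonzero field element, and output the index spelled by the zero pattern of its other entries.

Suppose that $\cS=\supp(e)$ has between $K/2$ and $K$ elements and that at most $|\cS|$ symbols are erased. By Lemma~\ref{lem:isolated}, for at least a $1-2\eps-1/D$ fraction of the pairs $(u,i)$, the error $u$ is alone in its cell in layer $i$ and that cell has no erasure. By Lemma~\ref{lem:firsthit}, each such pair is selected with probability at least $(1-\exp(-4))/(D|\cS|)$. Thus one round of $O(\log N)$ probes succeeds with probability more than $2/3$.

\section{Code Construction and Decoding}\label{sec:code}

The bitmask writes the whole index in each layer. With several rounds, a cell only needs to say enough to lead the decoder to further cells of the same error. In this section, we define a matrix along these lines and analyze its locator.

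Let $\eps=1/(100r^2)$ and let $P\geq4^{1/\eps+3}$ be a power of two. Let $b$ be the least positive integer with $KP^{b^r}\geq N$, so that
\begin{equation}\label{eq:b}
b^r\leq2^r\max\Big\{1,\frac{\log(N/K)}{\log P}\Big\}.
\end{equation}
Set
\[
g=2b/\eps,\qquad D=g^r,\qquad N_j=KP^{b^j}\quad(0\leq j\leq r),\qquad M=N_0=KP.
\]
For $j\in[r]$, $s\in[g]$, and $c\in[N_{j+1}/N_j]$, let $\pi_{j,s,c}$ be a permutation of $[N_j]$. Define $C_{j,s}\colon[N_{j+1}]\to[N_j]$ by
\[
C_{j,s}(cN_j+a)=\pi_{j,s,c}(a)\qquad(a\in[N_j]).
\]

\begin{lem}\label{lem:expander}
The permutations can be chosen so that $\sum_{s\in[g]}|C_{j,s}(\cS)|\geq(1-\eps)g|\cS|$ for every $j\in[r]$ and every $\cS\subseteq[N_{j+1}]$ with $|\cS|\leq K$.
\end{lem}
\begin{proof}
Fix $j$ and choose the permutations independently and uniformly. For a set $\cS$ of size $\sigma$, reveal the $g\sigma$ values $C_{j,s}(x)$ one at a time. Given the earlier ones, each is uniform on at least $N_j-\sigma\geq N_j/2$ elements. It therefore repeats an earlier value for the same $s$ with probability at most $2\sigma/N_j$. The inequality fails only if there are at least $\eps g\sigma=2b\sigma$ repetitions. Hence some set of size $\sigma$ fails with probability at most
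\[
\Big(\frac{3N_{j+1}}{\sigma}\cdot2^g\cdot\Big(\frac{2\sigma}{N_j}\Big)^{2b}\Big)^\sigma.
\]
Write $X=P^{b^j}\geq P$, so that $N_j=KX$ and $N_{j+1}=KX^b$. The base of this power equals
\[
3\,(4^{1/\eps+1}/X)^b\,(\sigma/K)^{2b-1}\leq3/16.
\]
The sum over $\sigma\geq1$ is less than $1$, so a good choice exists for each $j$.
\end{proof}

Fix such permutations, and consider the complete $g$-ary tree of height $r$. Its $D$ leaves have height $0$ and play the role of layers. Each $u\in[N]$ has a \emph{name} at each node. At the root, the name is $u\in[N_r]$. If $v$ has height $j$ and is the $s$-th child of $v'$, then
\[
\name_v(u)=C_{j,s}(\name_{v'}(u))\in[N_j],
\]
and the \emph{hint} of $u$ at $v$ is $\lfloor\name_{v'}(u)/N_j\rfloor$. The name at $v$ determines the names at all descendants of $v$. Together with the hint at $v$, it also determines the name at $v'$, by inverting one permutation.

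A hint at height $j$ is less than $P^{b^{j+1}}$, so we may view it as $b^j$ elements of $\mathrm{GF}(P^b)$. We encode it with a Reed--Solomon code of dimension $b^j$ and length $g^j$, whose coordinates are the leaves below $v$. The field is large enough, since $g\geq200r^2$ gives $P^b\geq2^g\geq g^r$. The distance is $g^j-b^j+1>g^j/2$, so the code corrects $g^j/4$ wrong symbols. This includes the case $j=0$, where the codeword is the hint itself. In this way, for each $u$, each leaf receives $r$ symbols, one from its ancestor at each height $j\in[r]$. We write each symbol as $b$ digits in $[P]$.

We can now define the matrix $H$. Its rows are indexed by
\[
(i,z,j,h,a)\in[D]\times[M]\times[r]\times[b]\times[P].
\]
Column $u$ has a $1$ in this row if $\name_i(u)=z$ and the $h$-th digit of the symbol that leaf $i$ receives from height $j$ is $a$. All other entries are $0$. Thus
\begin{equation}\label{eq:size}
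\text{every column has weight }Drb=O(b^{r+1}),\quad\text{and there are }KP^2\cdot Drb\text{ rows}.
\end{equation}
The rows with given $(i,z)$ form a \emph{cell}, and the $bP$ rows with given $(i,z,j)$ form a \emph{block}. If $u$ is the only error in a cell, then each block of the cell has exactly one nonzero syndrome entry for each digit. The block therefore reveals the corresponding symbol of $u$, whatever the field and the error value.

\subsection{A Known Number of Errors}

Call the cell $(i,z)$ \emph{active} if the block $(i,z,0)$ has an entry that is neither $0$ nor $\bot$. The locator is given in Algorithm~\ref{alg}. A block that does not have the expected form is read as an arbitrary symbol, and the algorithm gives up if a decoding step yields no valid hint.

\begin{algorithm}[h]
\caption{Locating an error in $r$ rounds}\label{alg}
\begin{algorithmic}[1]
\Procedure{Locate}{$m$}
\State Pick a uniform leaf $i$ and independent uniform $z_1,\dots,z_m\in[M]$
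\State Read the blocks $(i,z_1,0),\dots,(i,z_m,0)$\Comment{Round $1$}
\State Let $z$ be the first sample for which $(i,z)$ is active, and give up if there is none
\State From $z$ and the hint in its block, compute the name $x$ at the parent of $i$
\For{$j=1,\dots,r-1$}
\State Let $v$ be the ancestor of $i$ at height $j$
\State From $x$, compute the name $z(i')$ at every leaf $i'$ below $v$
\State Read all the blocks $(i',z(i'),j)$\Comment{Round $j+1$}
\State Decode the hint at $v$, and replace $x$ by the name at the parent of $v$
\EndFor
\State Output $x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The first round makes $mbP$ probes. By~\eqref{eq:b}, each later round makes at most $g^{r-1}bP=O(P\log N)$. Given tables of the permutations and their inverses, which have size polynomial in $N$ in our applications, the running time is polynomial in the number of probes and $\log N$.

\begin{lem}\label{lem:locate}
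Let $\cS=\supp(e)$ satisfy $1\leq|\cS|\leq K$, suppose that at most $|\cS|$ symbols are erased, and put $\phi=1-(1-|\cS|/M)^m$. Then Algorithm~\ref{alg} finds an active cell with probability at most $\phi$, and it outputs an element of $\cS$ with probability at least $0.88\phi$.
\end{lem}
\begin{proof}
Applying Lemma~\ref{lem:expander} to the set of names of $\cS$ at each internal node gives
\[
\sum_{i\in[D]}|\name_i(\cS)|\geq(1-\eps)^rD|\cS|\geq(1-r\eps)D|\cS|.
\]
Call a pair $(u,i)\in\cS\times[D]$ \emph{clean} if $u$ is isolated by $\name_i$ and the cell $(i,\name_i(u))$ has no erasure. Each erasure spoils at most one isolated pair, and $\eps D\geq1$. By Lemma~\ref{lem:isolated}, at most $3r\eps D|\cS|$ pairs are not clean.

Call $(u,i)$ \emph{good} if, for every $j\in[r]$, the pair $(u,i')$ is clean for at least three quarters of the leaves $i'$ below the ancestor of $i$ at height $j$. For a fixed $j$, the pairs that violate this condition number at most four times the pairs that are not clean. Hence at most $12r^2\eps D|\cS|=0.12D|\cS|$ pairs are not good.

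Suppose that $(u,i)$ is good. The case $j=0$ shows that it is clean, so its cell is active. If the algorithm selects this cell, then by induction on $j$ it computes the name of $u$ at every ancestor of $i$: given the correct name at height $j$, it reads the correct blocks, and at most a quarter of the symbols obtained are wrong. It therefore outputs $u$.

Each leaf has at most $|\cS|$ active cells. By Lemma~\ref{lem:firsthit}, an active cell is found with probability at most $\phi$, and each good pair is selected with probability at least $\phi/(D|\cS|)$. Distinct good pairs have distinct cells, so these probabilities add up.
\end{proof}

\begin{thm}\label{thm:upper}
For $K\leq N/q$, there is a $0$-$1$ matrix with column weight $O(\ell^{1+1/r})$ that has an $(r,q)$-locator for weights in $[K/2,K]$ over every field.
\end{thm}
\begin{proof}
Let $P$ be the largest power of two not exceeding $q^{1/10}$, and take $m=8P$. Then $b^r=O(\ell)$ by~\eqref{eq:b}, and~\eqref{eq:size} gives the column weight. Each round makes $O(P^2\log N)$ probes, which is at most $q$. Since $|\cS|/M\geq1/(2P)$, we have $\phi\geq1-\exp(-4)$. By Lemma~\ref{lem:locate}, the success probability exceeds $0.86$.
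\end{proof}

The same proof with the constant $P=4^{1/\eps+3}$ gives the following.

\begin{coro}\label{coro:logprobes}
There is a $0$-$1$ matrix with $O(K\log^{1+1/r}N)$ rows and column weight $O(\log^{1+1/r}N)$ that has an $(r,O(\log N))$-locator for weights in $[K/2,K]$ over every field.
\end{coro}

\subsection{An Unknown Number of Errors}

\begin{thm}\label{thm:upperall}
For $q\leq K\leq N$, there is a $0$-$1$ matrix with column weight $O(\kappa L^{1+1/r})$ that has an $(r,q)$-locator for weights in $[1,K]$ over every field.
\end{thm}
\begin{proof}
Choose $P$ as in Theorem~\ref{thm:upper}. Stack the matrices constructed for the sparsities $P^t$, where $1\leq t\leq\lceil\log K/\log P\rceil$. There are $O(\kappa)$ of them, each with column weight $O(L^{1+1/r})$.

Run the first round of Algorithm~\ref{alg} independently in all of them with $m=4P^2$. This takes at most $4P^3\log^2N\leq q$ probes. Then continue in the matrix with the largest $t$ in which an active cell was found.

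Let $t^*\geq1$ be least with $P^{t^*}\geq\|e\|_0$. Lemma~\ref{lem:locate} applies to every $t\geq t^*$, with a value $\phi_t$ of $\phi$. As $\|e\|_0\geq P^{t^*-1}$, we have $\phi_{t^*}\geq1-\exp(-4)$. The success probability is at least
\[
\sum_{t\geq t^*}0.88\,\phi_t\prod_{t'>t}(1-\phi_{t'})=0.88\Big(1-\prod_{t\geq t^*}(1-\phi_t)\Big)>0.86.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:largefield}
Suppose that $\F$ has distinct elements $\alpha_0,\dots,\alpha_{N-1}$ and that we allow them as matrix entries. For $r=1$, each block can be replaced by the two sums $\sum e_u$ and $\sum\alpha_ue_u$ over its cell, whose ratio identifies an isolated error. The column weight in Theorem~\ref{thm:upperall} then becomes $O(\kappa L)$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section, $H$ is an arbitrary $0$-$1$ matrix with $N$ columns, except where general entries are explicitly allowed. Its average column weight is $\Delta$. We first construct a hard distribution on the columns, and we reduce the analysis of a locator to the case of one unknown error.

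\subsection{A Hard Distribution}

\begin{lem}\label{lem:tilt}
Let $\cU$ be a nonempty set of columns and $\cT$ a set of rows, with $|\Gamma(u)\cap\cT|\leq d$ for all $u\in\cU$. Let $d,\nu>0$ and $E\geq\nu q$. Then there are a set $\cZ\subseteq\cT$ with $|\cZ|\leq E$ and a distribution $\mu$ on $\cU$ such that:
\begin{enumerate}
\item $\mu(u)\leq\exp(\nu)/|\cU|$ for every $u\in\cU$;
\item for every set $\cQ\subseteq\cT\setminus\cZ$ of at most $q$ rows and every $w>0$,
\[
\Pr_{u\sim\mu}\big[|\Gamma(u)\cap\cQ|\geq w\big]\leq\frac{2\nu q/E}{\exp(\nu w/d)-1}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Choose $\cZ\subseteq\cT$ to maximize
\[
\Phi(\cZ)=\exp\Big(-\frac{\nu|\cZ|}{E}\Big)\sum_{u\in\cU}\exp\Big(\frac{\nu\,|\Gamma(u)\cap\cZ|}{d}\Big),
\]
and let $\mu(u)$ be proportional to the term of $u$ in the sum. All terms lie between $1$ and $\exp(\nu)$, which gives the first property. It also gives
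\[
|\cU|=\Phi(\emptyset)\leq\Phi(\cZ)\leq|\cU|\exp(\nu-\nu|\cZ|/E),
\]
and hence $|\cZ|\leq E$. For $\cQ$ as in the statement, the inequality $\Phi(\cZ\cup\cQ)\leq\Phi(\cZ)$ says that
\[
\mathop{\mathbb E}_{u\sim\mu}\exp\Big(\frac{\nu\,|\Gamma(u)\cap\cQ|}{d}\Big)\leq\exp\Big(\frac{\nu|\cQ|}{E}\Big)\leq1+\frac{2\nu q}{E}.
\]
Subtract $1$ from both sides and apply Markov's inequality.
\end{proof}

\begin{lem}\label{lem:plant}
Suppose that $H$ has an $(r,q)$-locator for weights in $[k/2,k]$, where $k\geq48$. Let $\cZ$ be a set of at most $k/(2q)$ rows, and let $\mu$ be a distribution on columns with $k\mu(u)\leq1/2$ for all $u$. Then there is a fixed vector $y$ with the following property. If $u\sim\mu$ and the locator is run on $y+H_{\cdot u}$ with $\cZ$ erased, then it outputs $u$ with probability at least $1/(4k)$.
\end{lem}
\begin{proof}
Let $e\in\{0,1\}^N$ have independent entries with $\Pr[e_u=1]=p_u=3k\mu(u)/4$. By Chebyshev's inequality, $\|e\|_0$ lies outside $[k/2,k]$ with probability at most $12/k\leq1/4$. So, with $\cZ$ erased, the locator outputs an element of $\supp(e)$ with probability at least $3/8$.

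Let $\mathsf{out}(y)$ be the output on $y$ with $\cZ$ erased. By independence of the entries,
\begin{align*}
\Pr[e_u=1,\ \mathsf{out}(He)=u]&=\frac{p_u}{1-p_u}\Pr[e_u=0,\ \mathsf{out}(He+H_{\cdot u})=u]\\
&\leq2p_u\Pr[\mathsf{out}(He+H_{\cdot u})=u].
\end{align*}
Summing over $u$ yields
\[
\frac38\leq\frac{3k}{2}\Pr[\mathsf{out}(He+H_{\cdot u})=u],
\]
where now $u\sim\mu$ is independent of $e$ and of the coins. Some value $y$ of $He$ attains at least the average.
\end{proof}

\subsection{A Known Number of Errors}

We combine the two lemmas to show that Theorem~\ref{thm:upper} is optimal.

\begin{thm}\label{thm:lower}
Let $q^3\leq K\leq N/q$. If $H$ has an $(r,q)$-locator for weights in $[K/2,K]$ over some field, then
\[
\Big(1+\frac{8\Delta}{\ell}\Big)^r\geq\frac{\ell}{12}\qquad\text{and}\qquad\Delta=\Omega(\ell^{1+1/r}).
\]
\end{thm}
\begin{proof}
There are fewer than $3K$ zero columns. Otherwise three error vectors of weight $K$ with disjoint supports would have syndrome zero, and the locator would succeed on one of them with probability at most $1/3$. Hence $\Delta\geq1/2$. The second claim follows from this when $\ell<12\cdot2^r$, and from the first claim otherwise.

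Let $d=2\Delta$, and let $\cU$ be the set of columns of weight at most $d$, so that $|\cU|\geq N/2$. Apply Lemma~\ref{lem:tilt} with $\cT$ the set of all rows and
\[
\nu=\tfrac12\ln(N/K)=\tfrac\ell2\ln q,\qquad E=K/(2q).
\]
This is allowed because $\nu\leq q/2$ and $K\geq q^3$. We obtain $\cZ$ and $\mu$ with
\begin{equation}\label{eq:atom}
K\mu(u)\leq2q^{-\ell/2}\leq1/2
\end{equation}
for all $u$, and such that every set $\cQ$ of at most $q$ rows satisfies
\begin{equation}\label{eq:tail}
K\Pr_{u\sim\mu}\big[|\Gamma(u)\cap(\cQ\setminus\cZ)|\geq w\big]\leq\frac{2q^3}{q^{\ell w/(2d)}-1}.
\end{equation}
Take $y$ from Lemma~\ref{lem:plant}, and fix the coins of the locator so that it still outputs $u\sim\mu$ with probability at least $1/(4K)$.

Let $\cQ_j(u)$ be the set read in round $j$ on input $y+H_{\cdot u}$ with $\cZ$ erased, and let $\cA_j(u)=\Gamma(u)\cap(\cQ_j(u)\setminus\cZ)$. Since $y$ and $\cZ$ are fixed and $H$ is $0$-$1$, the sets $\cA_1(u),\dots,\cA_j(u)$ determine all answers in the first $j$ rounds. They therefore determine $\cQ_{j+1}(u)$ if $j<r$, and the output if $j=r$.

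Define thresholds by
\[
W_0=0,\qquad w_j=\frac{4d}{\ell}(W_{j-1}+3),\qquad W_j=W_{j-1}+w_j.
\]
Call $u$ \emph{$j$-quiet} if $|\cA_i(u)|<w_i$ for all $1\leq i\leq j$. A set of at most $q$ rows has at most $(q+1)^{w}\leq q^{2w}$ subsets of size less than $w$. By induction, the $j$-quiet columns give rise to at most $q^{2W_j}$ sequences $(\cA_1,\dots,\cA_j)$.

In particular, at most $q^{2W_{j-1}}$ sets occur as $\cQ_j(u)$ for $(j-1)$-quiet columns $u$. Apply~\eqref{eq:tail} to each of them with $w=w_j$. The columns that are $(j-1)$-quiet but not $j$-quiet have total measure at most
\[
\frac1K\cdot q^{2W_{j-1}}\cdot\frac{2q^3}{q^{2W_{j-1}+6}-1}\leq\frac{4}{Kq^3}.
\]
The $r$-quiet columns lead to at most $q^{2W_r}$ different outputs, so at most that many of them are output correctly. Using~\eqref{eq:atom}, we conclude that
\[
\frac14\leq\frac{4r}{q^3}+2q^{2W_r-\ell/2}.
\]
Hence $q^{2W_r-\ell/2}\geq1/16\geq1/q$, which gives $W_r+3\geq\ell/4$. Finally, the recurrence gives $W_r+3=3(1+4d/\ell)^r$.
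\end{proof}

For one round, the erasures can be dispensed with if no check is much larger than those of a bitmasked random expander.

\begin{coro}\label{coro:rows}
Let $q^7\leq K\leq N/q^3$, and suppose that every row of $H$ has at most $qN/K$ ones. Suppose that an algorithm makes $q$ non-adaptive probes to the unerased syndrome and outputs an error position with probability at least $2/3$ whenever $K/2\leq\|e\|_0\leq K$. Then $\Delta=\Omega(\ell^2)$. In particular, if every row has $O(N/K)$ ones, then $H$ has $\Omega(K\ell^2)$ rows.
\end{coro}
\begin{proof}
At most $K/(2q)$ rows are probed with probability greater than $2q^2/K$. Delete all columns that meet these rows. At least $N/2$ columns remain, and these rows are zero on them, so the algorithm can supply their values without probing.

Every row is now probed with probability at most $2q^2/K$. Erasing $K/(12q^2)$ symbols therefore affects the run with probability at most $1/6$. Thus the remaining matrix has a $(1,12q^2)$-locator for weights in $[K/2,K]$. By Theorem~\ref{thm:lower}, it has $\Omega(N\ell^2)$ ones.
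\end{proof}

Taking $q=\log^3N$ and $\log^{21}N\leq K\leq N^{0.99}$, we see that the $O(K\log^2N)$ rows of the matrix in Section~\ref{sec:bitmask} are optimal in this class up to a factor $O((\log\log N)^2)$.

\subsection{An Unknown Number of Errors}

Against $k$ errors, the useful checks are those with roughly $N/k$ nonzero entries. Larger checks are few, and smaller ones rarely contain an error. The next lemma finds a value of $k$ on which the matrix spends only an $O(1/\kappa)$ fraction of its entries. In this subsection, we assume $q^{20}\leq K\leq N$, so that $L\geq20$, and we put $J=\lfloor\kappa/20\rfloor\geq\kappa/40$.

\begin{lem}\label{lem:scale}
Let $H$ have arbitrary entries and $0<\Delta\leq q$. Let $\cQ$ be a random set of at most $q$ rows. Then there are a power $k$ of $q$ with $q^{10}\leq k\leq\sqrt K$, a partition of the rows into \emph{large}, \emph{middle}, and \emph{small} rows, and a set $\cU$ of at least $N/2$ columns such that:
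\begin{enumerate}
\item there are at most $k/q^3$ large rows and at most $q^5k$ middle rows;
\item for every $u\in\cU$, the set $\Gamma(u)$ contains at most $d=4\Delta/J$ middle rows;
\item for every $u\in\cU$, the set $\Gamma(u)\cap\cQ$ contains a small row with probability at most $4/(q^3k)$.
\end{enumerate}
\end{lem}
\begin{proof}
For a given $k$, call a row large if it has more than $q^4N/k$ nonzero entries, small if it has fewer than $N/(q^4k)$, and middle otherwise. The first property holds because $H$ has at most $qN$ nonzero entries.

The sets of middle rows for $k=q^{10},q^{20},\dots,q^{10J}$ are disjoint. Choose $k$ among these values so that the middle rows have at most $\Delta N/J$ nonzero entries. The probabilities in the third property, summed over all columns, are at most $q\cdot N/(q^4k)$. By Markov's inequality, each of the last two properties fails for at most $N/4$ columns.
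\end{proof}

\begin{thm}\label{thm:cubic}
Let $q^{20}\leq K\leq N$. If $H$ has a $(1,q)$-locator for weights in $[1,K]$ over some field, then $\Delta=\Omega(\kappa L^2)$.
\end{thm}
\begin{proof}
The zero matrix has no locator, and $q\geq\log^3N\geq\kappa L^2$, so we may assume $0<\Delta\leq q$. Apply Lemma~\ref{lem:scale} to the set $\cQ$ read by the locator, which depends only on its coins. Then apply Lemma~\ref{lem:tilt} to $\cU$ and the set $\cT$ of middle rows, with
\[
\nu=\tfrac14\ln N=\tfrac L4\ln q,\qquad E=k/(4q).
\]
Since $k\leq\sqrt N$, we obtain $k\mu(u)\leq2q^{-L/4}$. The set $\cZ$ and the large rows together number at most $k/(2q)$. We erase all of them and take $y$ from Lemma~\ref{lem:plant}.

Put $w=24d/L$. If the locator outputs $u\sim\mu$ on $y+H_{\cdot u}$, then one of the following happens.
\begin{itemize}
\item The set $\Gamma(u)\cap\cQ$ contains a small row. This has probability at most $4/(q^3k)$.
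\item The set $\Gamma(u)\cap\cQ$ contains at least $w$ rows of $\cT\setminus\cZ$. By Lemma~\ref{lem:tilt} and $\nu\leq q/4$, this has probability at most $2q^3/(k(q^6-1))\leq4/(q^3k)$.
\item Neither of these happens, and the output is $u$. For fixed coins, the answers are then determined by a subset of $\cQ$ of size less than $w$, so there are at most $q^{2w}$ possible outputs. This case has probability at most $2q^{2w-L/4}/k$.
\end{itemize}
Hence $1/4\leq8/q^3+2q^{2w-L/4}$, and so $2w\geq L/4-1\geq L/5$. This means that $d\geq L^2/240$, that is, $\Delta\geq JL^2/960$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:upper}, \ref{thm:upperall}, \ref{thm:lower}, and~\ref{thm:cubic} also hold for non-adaptive group testing, where each row reports the OR of its items. The proofs are unchanged, with $y\vee H_{\cdot u}$ in place of $y+H_{\cdot u}$.
\end{remark}

We conclude with a bound that needs no erasures, no limit on the rounds, and no restriction on the entries. By Remark~\ref{rem:largefield}, it is tight over every field with at least $N$ elements. An $(r,q)$-locator makes at most $q^2$ probes in total, so the bound also gives the last row of Table~\ref{table}.

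\begin{thm}\label{thm:adaptive}
Let $q^{20}\leq K\leq N$, and let $H$ be any matrix over any field. Suppose that an algorithm makes at most $q$ adaptive probes to $He$ and outputs an element of $\supp(e)$ with probability at least $1/2$ whenever $1\leq\|e\|_0\leq K$. Then $\Delta=\Omega(\kappa L)$.
\end{thm}
\begin{proof}
As before, we may assume $0<\Delta\leq q$. Apply Lemma~\ref{lem:scale} to the set $\cQ$ that the algorithm reads when all answers are zero. Split the middle rows into at most $q^8$ groups of at most $k/q^3$ rows each. A column of $\cU$ meets at most $d$ groups, so there are at most $(q^8+1)^d\leq q^{9d}$ possibilities for the set of groups that it meets.

Suppose that $q^{9d}\leq N/(6k)$. Then some $3k$ columns of $\cU$ meet the same groups. Together they meet at most $(d+1)k/q^3<k$ rows that are middle or large. Split them into three sets of $k$ columns. By linear dependence, each set supports a nonzero vector $e$ such that $He$ vanishes on all middle and large rows.

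For each of these three vectors, a union bound over its support shows that $He$ vanishes on $\cQ$ with probability at least $1-4/q^3$. In that event, the algorithm behaves as it does on the zero syndrome. On the zero syndrome, one of the three sets contains the output with probability at most $1/3$. The algorithm thus succeeds on the corresponding vector with probability at most $1/3+4/q^3<1/2$, a contradiction.

Therefore $q^{9d}>N/(6k)\geq\sqrt N/6$. This gives $9d\geq L/2-1\geq9L/20$, and hence $\Delta\geq JL/80$.
\end{proof}

\end{document}
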